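# On the Fundamental Limits of Noisy Overcomplete Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the recovery of $k$ random unit vectors in $\mathbb R^d$ from the sum of their $\ell$th tensor powers, $\ell\ge3$, observed in Gaussian noise of variance $\sigma^2$ per entry. Without noise, the vectors are known to be determined whenever $k$ is below the generic rank, which is about $d^{\ell-1}/\ell!$. With noise, the available guarantees end near $k=d^{\ell/2}$. We close this gap for estimators of unrestricted computational complexity. If $k$ is any fixed fraction less than one of the generic rank, consistent estimation is possible exactly when $\sigma^2d\to0$, the same condition as for a single component. If $k$ exceeds the generic rank by any fixed factor, the risk stays bounded away from zero even for super-polynomially small noise. Both directions use mutual information bounds in which some components are revealed as side information. For recovery, these bounds force the optimal denoiser to nearly attain a Bayesian Cramér–Rao bound at some noise level. Its Jacobian then estimates the tangent space of the model, and we show that this space determines the components stably.

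## I. Introduction

Many latent variable models, including mixture models, topic models and independent component analysis, can be learned by decomposing a tensor of moments into rank-one terms [1]. Unlike a matrix, a tensor can determine far more terms than its dimension. Since moments are estimated from data, this property is useful only if it survives noise.

In this paper, we observe
$$Y=\sum_{i=1}^k a_i^{\otimes\ell}+\sigma W, \tag{1}$$
where the components $a_i$ are independent and uniform on the unit sphere of $\mathbb R^d$ and $W$ is a standard Gaussian tensor. We ask for which $k$ and $\sigma$ the components can be estimated.

*a) Prior Art:* For $\sigma=0$ the question belongs to algebraic geometry. Apart from finitely many exceptions, the generic rank of a complex symmetric tensor of order $\ell\ge3$ is $\lceil\binom{d+\ell-1}{\ell}/d\rceil$ [2], and a generic tensor of smaller rank has a unique decomposition [3]. A non-symmetric counterpart is given in [4]. These theorems do not quantify the effect of a perturbation.

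Bhaskara, Charikar and Vijayaraghavan [5] proved a robust form of Kruskal's theorem, which covers $k=O(d)$, and raised the question of robust versions of the generic results. Algorithmic guarantees go further:

- local convergence of power iterations for $k=o(d^{\ell/2})$ [6];
- smoothed recovery for $k$ of order $d^{\lfloor(\ell-1)/2\rfloor}$ [7];
- recovery of $d^{3/2}/\mathrm{polylog}\,d$ random components for $\ell=3$ [8], [9].

Beyond $d^{\ell/2}$ there is evidence of computational hardness [10]. Sharp statistical thresholds are known for a fixed number of components [11]–[13]. We know of no recovery guarantee under noise when $k$ is proportional to the generic rank.

*b) Contribution:* We show that the generic rank, including its leading constant, is also the threshold for estimation in noise. Below it, the condition $\sigma^2d\to0$ is necessary and sufficient for consistency. Above it, consistency fails even at noise level $\exp(-d^\kappa)$, for a constant $\kappa>0$. For $k=o(d^{\ell-1}/\log d)$ we also determine the order of the limiting risk.

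Our results concern the average error over random components. We do not claim that every approximate decomposition of $Y$ is close to the true one, and our estimator is not computationally efficient.

Section II defines the risk and describes the method. Section III states the results and Section IV proves them.

*Notation:* The order $\ell\ge3$ is fixed. Positive constants $c,C$ depend only on $\ell$ and may change between occurrences; $C_p$ may also depend on $p$. We assume throughout that $d$ exceeds a constant depending on $\ell$. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and for the spectral norm of a linear map, $\|\cdot\|_F$ for the Frobenius norm of a linear map, and $\|\cdot\|_{L^p}$ for moment norms. Logarithms are natural.

## II. Problem Formulation

### A. Basic Setup

The symmetric tensors of order $\ell$ form a Euclidean space of dimension $N_0=\binom{d+\ell-1}{\ell}$. We take $W$ in (1) to be standard Gaussian in this space. This is equivalent to adding independent noise to all $d^\ell$ entries, because symmetrization is then a sufficient statistic.

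The subspace $\mathcal H$ of traceless tensors has dimension $N=N_0-\binom{d+\ell-3}{\ell-2}$. We set
$$D\triangleq d-1,\qquad k_*\triangleq\frac ND=\big(1+O(1/d)\big)\frac{d^{\ell-1}}{\ell!},\qquad \alpha\triangleq\frac k{k_*}.$$
Thus $k_*$ equals the generic rank up to a factor $1+O(1/d)$.

### B. The Bayes risk

Write $A=(a_1,\dots,a_k)$. An estimator, possibly randomized, maps $Y$ to $k$ unit vectors $\hat a_j$. We compare these with the components up to order and sign, and define
$$\mathcal R\triangleq\inf_{\hat A}\ \mathrm E\min_{\pi}\frac1k\sum_{i=1}^k\big(1-\langle\hat a_{\pi(i)},a_i\rangle^2\big),$$
where $\pi$ ranges over permutations. The expectation includes $A$. A worst case over $A$ would be uninformative, since many components lying in a common plane are not identifiable.

### C. Information-theoretic bounds on the risk

If side information $U$ is independent of a parameter $X$, the chain rule gives
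$$I(X;Y)\le I(X;Y\mid U). \tag{2}$$
Jung, Eldar and Görtz [14], following [15], combine (2) with Fano's inequality to bound the risk of dictionary learning. We apply (2) with $U$ a subset of the components.

We use Fano's inequality in the following form. If an event $\mathcal E$ has probability at most $p_0$ when $X$ and $Y$ are redrawn independently given $U$, then
$$\mathrm P\{\mathcal E\}\le\frac{I(X;Y\mid U)+\log2}{\log(1/p_0)}. \tag{3}$$
This is data processing for relative entropy, applied to the indicator of $\mathcal E$.

An upper bound on information also leads to our recovery result. By the I-MMSE identity [16], the derivative of the information is a denoising error. Averaging over noise levels, as in the theory of MMSE dimension [17], produces a level at which this error is small. A van Trees type inequality [18] is then nearly an equality, which forces the Jacobian of the denoiser to approximate the projection onto the tangent space.

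Denoiser Jacobians have been interpreted as such projections in imaging [19]. Recovering components from their tangent space is the mechanism of the algebraic proofs in [3], [4]. We prove a quantitative version of that step using resolvent equations of the kind found in isotropic local laws [20].

## III. Bounds on the Risk of Tensor Decomposition

In all statements, $\kappa>0$ is a small constant depending only on $\ell$.

### A. Lower bounds

The first bound is the error that remains when all components but one are known.

**Theorem III.1.** *If $k\le e^d$, then $\mathcal R\ge c\min\{1,\sigma^2d\}$.*

The second bound applies above the generic rank and does not improve as the noise decreases.

**Theorem III.2.** *Let $\delta\in(0,1]$. If $(1+\delta)k_*\le k\le e^d$ and $\sigma\sqrt d\ge\exp(-d^\kappa)$, then $\mathcal R\ge e^{-C/\delta}$.*

### B. Recovery up to the generic rank

Our main result shows that these are the only two obstructions.

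**Theorem III.3.** *Let $\delta\in(0,1)$, $k\le(1-\delta)k_*$ and $\sigma\sqrt d\le1/e$. Then*
$$\mathcal R\le\frac{C}{\delta\sqrt T},\qquad T\triangleq\min\Big\{\log\frac1{\sigma\sqrt d},\ d^\kappa\Big\}. \tag{4}$$

The three theorems immediately give the threshold.

**Corollary III.4.** *Let $d\to\infty$ with $\ell!\,k/d^{\ell-1}\to\alpha_0\in[0,\infty)\setminus\{1\}$ and $\sigma\sqrt d\ge\exp(-d^\kappa)$. Then*
$$\mathcal R\to0\quad\Longleftrightarrow\quad\alpha_0<1\ \text{ and }\ \sigma^2d\to0 .$$

For $\ell=3$, recovery therefore extends to $(1-\delta)d^2/6$ components. When $\alpha_0>0$, the noise energy divided by the energy of the centered signal is of order $\sigma^2d$. Hence any prescribed risk is attained, for large $d$, at a signal-to-noise ratio that does not grow with $d$.

### C. The dependence on the noise level

The bound (4) decays only logarithmically in $\sigma^2d$. Well below the generic rank we can match Theorem III.1.

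**Theorem III.5.** *For all $k$ and $\sigma$,*
$$\mathcal R\le C\Big(\sigma^2d+\sqrt{k\log d/d^{\ell-1}}+d^{-\kappa}\Big).$$

If $k=o(d^{\ell-1}/\log d)$ and $\sigma^2d$ is fixed, the limiting risk is thus of order $\min\{1,\sigma^2d\}$.

## IV. Proof of the Main Results

We mostly work with the traceless part of $Y$. Let $h_0(x)$ be the orthogonal projection of $x^{\otimes\ell}$ onto $\mathcal H$. We need two standard facts about spherical harmonics [21]. The orthogonal group acts irreducibly on $\mathcal H$. Also, for unit vectors $a,b$,
$$\langle h_0(a),h_0(b)\rangle=q(\langle a,b\rangle),\qquad q(t)=t^\ell+\sum_{1\le j\le\ell/2}\gamma_jt^{\ell-2j},\quad|\gamma_j|\le Cd^{-j}, \tag{5}$$
where $q$ is the monic Gegenbauer polynomial. Define
$$h\triangleq\frac{h_0}{\sqrt{q'(1)}},\qquad Z\triangleq\sum_ih(a_i),\qquad Y_\tau\triangleq Z+s_\tau W_{\mathcal H},\qquad s_\tau\triangleq\frac{e^{-\tau}}{\sqrt d},$$
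with $W_{\mathcal H}$ standard Gaussian in $\mathcal H$. Since $q'(1)\ge1$, we can generate $Y_\tau$ from $Y$ whenever $\sigma\le s_\tau$, by projecting, rescaling and adding noise.

Let $J_a:a^\perp\to\mathcal H$ be the differential of $h$ on the sphere, and let $P_a\triangleq J_aJ_a^T$. When differentiating $J_a$, we extend it by zero on $a$. Abbreviate $J_i=J_{a_i}$ and $P_i=P_{a_i}$. The differential of $A\mapsto Z$ is $L=(J_1,\dots,J_k)$. For $\mu\in(0,1]$, set
$$S\triangleq LL^T=\sum_iP_i,\qquad R\triangleq(S+\mu I)^{-1},\qquad\Pi\triangleq SR=I-\mu R .$$
The operator $\Pi$ is a regularized projection onto the tangent space. It satisfies $0\preceq\Pi\preceq I$ and has rank at most $kD$.

Lemma IV.3 will show that $\Pi$ determines the components. Lemmas IV.4 and IV.5 will let us estimate $\Pi$. We begin with the geometry of a single component.

**Lemma IV.1.** *The map $J_a$ is an isometry, so $P_a$ is a projection of rank $D$. The derivatives of $J_a$ and $P_a$ along unit tangent vectors have norm at most $C$. With $t=\langle a,b\rangle$,*
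$$\mathrm{Tr}(P_aP_b)/D=t^{2\ell-2}+O(1/d),\qquad\|P_aP_b\|_F\le C\sqrt D\,(t^2+1/d). \tag{6}$$
*For uniform $a$, we have $\mathrm Eh(a)=0$ and $\mathrm EP_a=(D/N)I$. Every fixed linear map $V$ into $\mathcal H$ satisfies*
$$\big\|\,\|P_aV\|_F^2\,\big\|_{L^p}\le C_p(D/N)\|V\|_F^2. \tag{7}$$

*Proof.* Differentiating (5) gives, for $u\perp a$ and $v\perp b$,
$$q'(1)\langle J_au,J_bv\rangle=q'(t)\langle u,v\rangle+q''(t)\langle u,b\rangle\langle v,a\rangle .$$
Taking $a=b$ proves isometry. Splitting off the plane of $a$ and $b$ gives
$$q'(1)^2\,\mathrm{Tr}(P_aP_b)=(d-2)q'(t)^2+\big(tq'(t)-(1-t^2)q''(t)\big)^2 .$$
Now (6) follows from (5), using $|q^{(j)}(t)|\le C(|t|+d^{-1/2})^{\ell-j}$ and $\ell\ge3$. The derivative bounds hold because the derivatives of $x\mapsto x^{\otimes\ell}$ on the sphere are multilinear maps of norm at most $C$.

The two means follow from irreducibility. Finally, $\|P_aV\|_F^2=\mathrm{Tr}(V^TP_aV)$ is a nonnegative polynomial of bounded degree with mean $(D/N)\|V\|_F^2$. Lemma A.1(a) gives (7). ∎

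By concentration on the sphere, for $k\le k_*$ the event
$$\mathcal C\triangleq\Big\{\max_{i\ne j}|\langle a_i,a_j\rangle|\le d^{-2/5}\Big\}$$
fails with probability at most $\exp(-cd^{1/5})$.

**Lemma IV.2.** *For a unit vector $b$, let $t_i=\langle a_i,b\rangle$ and $H(b)=\{i:|t_i|>d^{-1/10}/2\}$. On $\mathcal C$, for every $b$,*
$$|H(b)|\le8d^{1/5},\qquad\sum_{i\in H(b)}t_i^2\le1+8d^{-1/5}.$$

*Proof.* The Gram matrix of any $n$ components has norm at most $1+nd^{-2/5}$. This also bounds the sum of their $t_i^2$. If $H(b)$ contained $n=\lceil8d^{1/5}\rceil$ indices, that sum would exceed $2$, a contradiction. Applying the Gram bound to $H(b)$ gives the second claim. ∎

The next lemma says that the tangent space at a point $b$ is nearly contained in the tangent space of the model only if $b$ is close to a component.

**Lemma IV.3.** *There is $\kappa>0$ such that, for $k\le k_*$ and $d^{-2\kappa}\le\mu\le1$,*
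$$\mathrm E\,\mathrm{Tr}\,\Pi\ge(1-2\sqrt\mu)\,kD. \tag{8}$$
*Moreover, with probability at least $1-1/d$, all unit vectors $b$ satisfy*
$$\frac1D\mathrm{Tr}\big(P_b(I-\Pi)\big)\ge(1-\alpha)\Big(1-\max_i\langle a_i,b\rangle^2\Big)-d^{-\kappa}. \tag{9}$$

*Proof.* Let first $\mu\in[1/d,1]$. We write $X\prec x$, or $X=O_\prec(x)$, if there is $K=K(\ell)$ such that for all $\gamma,B>0$,
$$\mathrm P\{|X|>d^\gamma\mu^{-K}x\}\le d^{-B}\quad\text{for } d\ge d_0(\ell,\gamma,B).$$

Put $G=\lceil d^{1/20}\rceil$. Partition the indices into at most $G$ groups $g$ with $\alpha_g\triangleq|g|D/N\le2/G$. Let $g(i)$ be the group containing $i$, and define
$$L_g=(J_i)_{i\in g},\qquad R_g=(S-L_gL_g^T+\mu I)^{-1},\qquad m=\mathrm E\,\mathrm{Tr}R/N,\qquad E_g=L_g^TR_gL_g-mI .$$
Lemma A.3 shows that
$$\|S\|\prec1,\qquad\max_g\|E_g\|\prec d^{-1/40}. \tag{10}$$
The resolvent identity gives
$$L_g^TR_g=\big((1+m)I+E_g\big)L_g^TR,\qquad R_g-R=RL_g\big((1+m)I+E_g\big)L_g^TR. \tag{11}$$

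*The trace of $\Pi$:* Let $\beta=\mathrm E\,\mathrm{Tr}\,\Pi/(kD)\in[0,1]$. From $\Pi=I-\mu R$ we obtain
$$\mu m=1-\alpha\beta\ge\max\{1-\alpha,\,1-\beta\}. \tag{12}$$
By (11), $I-L_g^TRL_g=(I+L_g^TR_gL_g)^{-1}$, which differs from $I/(1+m)$ by at most $\|E_g\|$ in norm. Summing traces over $g$ gives
$$1-\beta\le\frac1{1+m}+\mathrm E\min\{1,\max_g\|E_g\|\}.$$
For small $\kappa$ and $\mu\ge d^{-2\kappa}$, the last term is at most $d^{-\kappa}\le\sqrt\mu$. Since $\min\{\mu m,1/m\}\le\sqrt\mu$, this and (12) prove (8).

*An operator equation:* For weights $\chi_i\in[0,1]$, let
$$\Lambda\triangleq\sum_i\big(\chi_iP_i-(D/N)I\big)R_{g(i)} .$$
Let $X$ and $E$ be block diagonal with blocks $\chi_iI$ and $E_g$, respectively. The first identity in (11) gives
$$\sum_i\chi_iP_iR_{g(i)}=(1+m)\sum_i\chi_iP_iR+LXEL^TR .$$
The second, with (10), gives $\|\sum_g\alpha_gR_g-\alpha R\|\prec1/G$. Inserting both into $I=\mu R+SR$ yields
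$$I=zR+\sum_i(1-\chi_i)P_iR+\frac{\Lambda}{1+m}+F,\qquad z\triangleq\mu+\frac\alpha{1+m}, \tag{13}$$
where $\|F\|\prec d^{-1/40}$ simultaneously for all choices of weights.

*Uniform control of $\Lambda$:* Fix a Lipschitz function $\chi:\mathbb R\to[0,1]$ equal to one on $[-1/2,1/2]$ and zero outside $[-1,1]$. For a unit vector $x$ and $\theta\in[d^{-1/3},1]$, let $\Lambda_{x,\theta}$ correspond to the weights $\chi_i=\chi(\langle a_i,x\rangle/\theta)$. We claim that
$$\sup_{x,b}\big|\mathrm{Tr}(P_bP_x\Lambda_{x,\theta})\big|/D\prec G\theta. \tag{14}$$
Fix $x,b,g$ and condition on the components outside $g$. The variables
$$\xi_i=\chi_i\,\mathrm{Tr}(P_bP_xP_iR_g)/D,\qquad i\in g,$$
are then i.i.d., and
$$|\xi_i|\le\chi_i\frac{\|P_xP_i\|_F}{\sqrt D}\,\psi(a_i),\qquad\psi(a)\triangleq\frac{\|P_aR_gP_b\|_F}{\sqrt D}.$$
Hölder's inequality and (7) give $\|\xi_i\|_{L^4}\le CD/(N\mu)$.

The function $\psi$ is $C/\mu$-Lipschitz and has mean at most $C/(\mu d)$. Hence $\|\psi\|_{L^p}\le C\mu^{-1}\sqrt{p/d}$ by Lemma A.1(b). By (6),
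$$|\xi_i|\le C\theta\big(|\langle a_i,x\rangle|+d^{-1/2}\big)\psi(a_i),$$
so $\|\xi_i\|_{L^p}\le C\theta p/(\mu d)$. Since $|g|(D/N)^2\le C/d^2$, Lemma A.2 shows that, with probability at least $1-2e^{-u}$,
$$\Big|\sum_{i\in g}(\xi_i-\mathrm E\xi_i)\Big|\le\frac{C(\sqrt u+\theta u)}{\mu d}.$$
Also, $\mathrm E\xi_i$ differs from $\mathrm{Tr}(P_bP_xR_g)/N$ by at most $\mu^{-1}\mathrm P\{|\langle a_i,x\rangle|>\theta/2\}\le\exp(-cd^{1/3})$.

The expression in (14) is $d^C$-Lipschitz in $(x,b)$. It therefore suffices to consider a net with $\exp(Cd\log d)$ pairs. Taking $u$ to be a large multiple of $d\log d$ and summing over the groups proves (14).

*Solving the equation:* We work on $\mathcal C$. All errors below are uniform in $b$. Use (13) with $x=b$ and $\theta=d^{-1/10}$, multiply on the left by $P_b$, and take the trace. With $w_i=1-\chi_i\in[0,1]$,
$$1=z\,\frac{\mathrm{Tr}(P_bR)}D+\sum_{i\in H(b)}w_i\frac{\mathrm{Tr}(P_bP_iR)}D+O_\prec(d^{-1/40}). \tag{15}$$
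Next use (13) with $x=a_i$ and $\theta=d^{-1/3}$. This is allowed because (14) is uniform in $x$. Now the $i$th weight is zero and all others are one. Multiplying by $P_bP_i$ gives
$$\frac{\mathrm{Tr}(P_bP_i)}D=(1+z)\frac{\mathrm{Tr}(P_bP_iR)}D+O_\prec\Big(Gd^{-1/3}+d^{-1/40}(t_i^2+1/d)\Big). \tag{16}$$
Here we used $|\mathrm{Tr}(P_bP_iF)|\le\sqrt D\,\|P_bP_i\|_F\|F\|$ and (6).

By Lemma IV.2, the errors in (16) sum over $H(b)$ to $O_\prec(d^{-1/40})$. By the same lemma, (6) and $\ell\ge3$,
$$\sum_{i\in H(b)}\frac{\mathrm{Tr}(P_bP_i)}D\le\sum_{i\in H(b)}(t_i^4+C/d)\le\max_it_i^2+Cd^{-1/5}.$$
Substituting into (15), we find
$$z\,\mathrm{Tr}(P_bR)/D\ge1-\max_it_i^2-O_\prec(d^{-1/40}).$$
By (12), $1-\alpha\le\mu/z\le1$. Multiplying by $\mu/z$ and choosing $\kappa$ small enough proves (9). ∎

We turn to denoising. Let $f_\tau(y)=\mathrm E[Z\mid Y_\tau=y]$, and define
$$r(\tau)\triangleq\frac{\mathrm E\|f_\tau(Y_\tau)-Z\|^2}{s_\tau^2\,kD},\qquad M_\tau\triangleq\mathrm E[\nabla f_\tau(Y_\tau)\mid A].$$
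For $\tau\ge0$ we also set
$$\mu_\tau\triangleq\max\{e^{-\tau/2},d^{-2\kappa}\},\qquad\eta(\tau)\triangleq e^{-\tau/4}+d^{-\kappa}.$$

**Lemma IV.4.** *Let $k\le k_*$, $\tau\ge0$ and $\mu=\mu_\tau$. Then*
$$\frac{\mathrm E\,\mathrm{Tr}(M_\tau\Pi)}{kD}\ge1-C\eta(\tau)\big(1+\sqrt{r(\tau)}\big),\qquad r(\tau)\ge1-C\eta(\tau). \tag{17}$$

*Proof.* Let $\varphi(y)=\mathrm Ef_\tau(y+s_\tau W_{\mathcal H})-y$ be the bias of the denoiser. It is smooth, $\nabla\varphi(Z)=M_\tau-I$, and Jensen's inequality gives $\mathrm E\|\varphi(Z)\|^2\le s_\tau^2kD\,r(\tau)$.

For an orthonormal basis $(e_\nu)$ of $\mathcal H$, define vector fields $U_\nu=L^TRe_\nu$ on the product of the $k$ spheres. The derivative of $Z$ along $U_\nu$ is $\Pi e_\nu$. Integration by parts therefore gives
$$\mathrm E\,\mathrm{Tr}\big((M_\tau-I)\Pi\big)=-\sum_\nu\mathrm E\big[\varphi_\nu(Z)\,\mathrm{div}\,U_\nu\big]. \tag{18}$$

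We have $\|L^TR\|\le\mu^{-1/2}$, so $\sum_\nu\|U_\nu\|^2\le kD/\mu$. The derivative of $L^TR$ along a unit tangent vector to the $i$th sphere is
$$(\partial L)^TR-L^TR(\partial P_i)R .$$
It has rank at most $3d$ and norm at most $C\mu^{-3/2}$. Covariant derivatives are projections of ambient derivatives, and there are $kD$ orthonormal directions. Lemma A.1(c) thus yields
$$\sum_\nu\mathrm E(\mathrm{div}\,U_\nu)^2\le CkD^2\mu^{-3}.$$
By Cauchy–Schwarz, the absolute value of (18) is at most $C\mu^{-3/2}e^{-\tau}\sqrt{r(\tau)}\,kD$. Together with (8) and the choice of $\mu_\tau$, this proves the first inequality.

For the second, differentiating the posterior mean gives $\nabla f_\tau(y)=s_\tau^{-2}\mathrm{Cov}(Z\mid Y_\tau=y)\succeq0$. Consequently
$$\mathrm E\,\mathrm{Tr}(M_\tau\Pi)\le\mathrm E\,\mathrm{Tr}M_\tau=kD\,r(\tau).$$
If $r(\tau)\le1$, the claim follows from the first inequality. Otherwise it is trivial. ∎

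Side information now shows that this lower bound on $r$ is nearly attained at most noise levels.

**Lemma IV.5.** *If $k\le k_*$ and $0\le\tau_1\le\tau_2\le d^\kappa$, then*
$$\Big|\int_{\tau_1}^{\tau_2}\big(r(\tau)-1\big)\,d\tau\Big|\le C .$$

*Proof.* The chain rule and (2), with all other components as side information, give
$$I(A;Y_\tau)\le\sum_iI\big(a_i;Y_\tau\mid(a_j)_{j\ne i}\big)=k\,I\big(a_1;h(a_1)+s_\tau W_{\mathcal H}\big).$$
Round $a_1$ to a point $\bar a$ of an $e^{-\tau}$-net of the sphere with at most $(Ce^\tau)^D$ points. The last mutual information is at most the entropy of $\bar a$ plus $\mathrm E\|h(a_1)-h(\bar a)\|^2/(2s_\tau^2)$. Hence
$$I(A;Y_\tau)\le kD(\tau+C).$$

The I-MMSE identity [16] states that the derivative of $I(Z;Z+sW_{\mathcal H})$ with respect to $s^{-2}$ is half the minimum mean squared error. In our notation,
$$\frac{d}{d\tau}I(A;Y_\tau)=kD\,r(\tau). \tag{19}$$
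It follows that $\int_0^{\tau_2}(r-1)\le C$. By (17), the function $r-1+C\eta$ is nonnegative, and $\int_0^{d^\kappa}\eta\le5$. Its integral over any subinterval of $[0,d^\kappa]$ therefore lies between zero and a constant, which proves the lemma. ∎

Both upper bounds use the same estimator. Generate $Y_T$ from $Y$, with $T$ as in (4), and draw $B=(b_1,\dots,b_k)$ from the posterior of $A$ given $Y_T$. Then $(B,Y_T)$ has the same law as $(A,Y_T)$. Define
$$\Delta\triangleq\frac1k\sum_j\Big(1-\max_i\langle a_i,b_j\rangle^2\Big).$$
When $B$ satisfies the incoherence condition $\mathcal C$, no two $b_j$ have squared correlation above $3/4$ with the same $a_i$. The indices whose summand is below $1/4$ can thus be matched injectively to their nearest components. Any remaining index has loss at most one, which is at most four times its summand. Therefore
$$\mathcal R\le4\,\mathrm E\Delta+1/d. \tag{20}$$

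*Proof of Theorem III.3:* By Lemma IV.5, there is $\tau\in[T/3,2T/3]$ with $r(\tau)\le1+C/T$. Take $\mu=\mu_\tau$. Both $\mu$ and $\eta(\tau)$ are at most $C/T$.

Let $s^2=s_\tau^2-s_T^2$, let $W'$ be an independent standard Gaussian vector in $\mathcal H$, and define
$$\widehat M\triangleq\mathrm E_{W'}\nabla f_\tau(Y_T+sW').$$
This is a function of $Y_T$ alone, and $\mathrm E[\widehat M\mid A]=M_\tau$. Gaussian integration by parts gives
$$\widehat M=s^{-1}\,\mathrm E_{W'}\big[(f_\tau(Y_T+sW')-Z)W'^T\big].$$
Bessel's inequality for the coordinates of $W'$ implies
$$\mathrm E\|\widehat M\|_F^2\le(s_\tau^2/s^2)\,r(\tau)\,kD\le(1+C/T)\,kD .$$
Using $\|\Pi\|_F^2\le kD$ and (17), we obtain
$$\mathrm E\|\widehat M-\Pi(A)\|_F^2=\mathrm E\|\widehat M\|_F^2-2\,\mathrm E\,\mathrm{Tr}(M_\tau\Pi)+\mathrm E\|\Pi\|_F^2\le CkD/T .$$
The same bound holds with $B$ in place of $A$. Thus
$$\mathrm E\|\Pi(A)-\Pi(B)\|_F^2\le CkD/T. \tag{21}$$

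Since $S(I-\Pi)=\mu\Pi$,
$$\sum_j\mathrm{Tr}\big(P_{b_j}(I-\Pi(A))\big)=\mu\,\mathrm{Tr}\,\Pi(B)+\mathrm{Tr}\big(S(B)(\Pi(B)-\Pi(A))\big).$$
Moreover, $\mathrm E\|S(B)\|_F^2=kD+k(k-1)D^2/N\le2kD$. By Cauchy–Schwarz and (21), the right-hand side has expectation at most $CkD/\sqrt T$.

Each term on the left is nonnegative. Because (9) holds for all $b$ at once, it applies to the $b_j$ despite their dependence on $A$. We conclude that
$$\delta\,\mathrm E\Delta\le C/\sqrt T+d^{-\kappa}+1/d\le C/\sqrt T .$$
Now (20) gives (4). ∎

*Proof of Theorem III.5:* We may assume $k\le k_*$ and $\sigma\sqrt d\le1/e$, since otherwise the bound is trivial. Put $\zeta=\sqrt{k\log d/d^{\ell-1}}+d^{-\kappa}$ and $\theta=d^{-1/10}$.

For fixed $b$, the variables $\xi_i=\chi(t_i/\theta)q(t_i)$ satisfy $\|\xi_i\|_{L^4}\le Cd^{-\ell/2}$ and $\|\xi_i\|_{L^p}\le C\theta p/d$. Their means are super-polynomially small because $\mathrm Eq(t_i)=0$. Lemma A.2 and the net argument used for (14) give $\sup_b|\sum_i\xi_i|\le C\zeta$ with probability at least $1-e^{-d}$. On this event and $\mathcal C$, Lemma IV.2 yields, for all $b$,
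$$\sum_iq(t_i)\le\sum_{i\in H(b)}(|t_i|^3+C/d)+C\zeta\le\max_i|t_i|+C\zeta .$$
The exceptional events contribute negligibly to expectations. Using $q(1)=1+O(1/d)$ and $1-t^2\le2(1-|t|)$, we get
$$q'(1)\,\mathrm E\|Z(A)-Z(B)\|^2=2kq(1)-2\,\mathrm E\sum_{i,j}q(\langle a_i,b_j\rangle)\ge k(\mathrm E\Delta-C\zeta).$$
The left-hand side equals $2q'(1)s_T^2kD\,r(T)$. The denoising error is nonincreasing in $\tau$, so Lemma IV.5 gives $r(T)\le e^2\int_{T-1}^Tr\le C$. Hence $\mathrm E\Delta\le C(e^{-2T}+\zeta)$, and (20) completes the proof. ∎

For the lower bounds, let $\mathcal E_i(\rho)$ be the event that some $\pm\hat a_j$ lies within distance $\rho$ of $a_i$. If every estimator has $\mathrm P\{\mathcal E_i(\rho)\}\le1/2$ for all $i$, then $\mathcal R\ge\rho^2/4$. We also use that a spherical cap of radius $\rho\le1$ has measure between $(c\rho)^D$ and $(C\rho)^D$.

*Proof of Theorem III.1:* Assume $\sigma>0$ and put $\varepsilon=\min\{1,\sigma\sqrt d\}$. Generate $a_i$ by drawing a uniform point $v$ and then a uniform point of the cap of radius $\varepsilon$ around $v$. This leaves $a_i$ uniform. Let $U$ consist of $v$ and all other components. The formula for the relative entropy between Gaussians gives
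$$I(a_i;Y\mid U)\le\frac{\mathrm E\|a_i^{\otimes\ell}-v^{\otimes\ell}\|^2}{2\sigma^2}\le\frac{\ell^2d}2 .$$
For $\mathcal E_i(\lambda\varepsilon)$ with $\lambda\le1$, we may take $p_0=2k(C\lambda)^D$ in (3). As $k\le e^d$, a sufficiently small constant $\lambda$ makes the bound in (3) at most $1/2$. ∎

*Proof of Theorem III.2:* The risk is nondecreasing in $\sigma$, so we may assume $\sigma=s_\tau$ with $0\le\tau\le d^\kappa$. Let $k_0=\lfloor k_*\rfloor$ and $k_1=\lceil(1+\delta)k_*\rceil$. Split $A$ into its first $k_0$ components $A_0$, the next $k_1-k_0$ components $A_1$, and the rest $A_2$.

Given $A_2$, the signal has total variance at most $k_1\le3N/D$. The capacity bound for the Gaussian channel gives
$$I(A_0,A_1;Y\mid A_2)\le\frac{N_0}2\log\Big(1+\frac{k_1}{N_0\sigma^2}\Big)\le N_0(\tau+C).$$
Data processing, (19) and Lemma IV.5 for $k_0$ components give
$$I(A_0;Y\mid A_1,A_2)\ge k_0D(\tau-C).$$
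Since $N_0-k_0D\le CN/d^2$, subtracting and applying (2) yields
$$I(A_1;Y)\le I(A_1;Y\mid A_2)\le CN .$$
The set $A_1$ contains at least $\delta N/D$ independent components, and $I(a_i;Y)$ does not depend on $i$. Hence $I(a_i;Y)\le CD/\delta$ for every $i$.

Apply (3) without side information, with $p_0=2k(C\rho)^D$. For $\rho=e^{-C'/\delta}$ and a large enough constant $C'$, we get $\mathrm P\{\mathcal E_i(\rho)\}\le1/2$. ∎

## V. Conclusion

The components of a random symmetric tensor can be estimated in noise at every fixed fraction less than one of the generic rank. The condition on the noise for consistency is the same as for a single component. Above the generic rank, even super-polynomially small noise leaves a constant risk.

Two quantitative questions remain open when $k$ is proportional to $k_*$. Our upper bound is logarithmic in $\sigma^2d$, whereas our lower bound is linear. We have also bounded only the average error over the components, and not the largest error.

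## Appendix A: Technicalities

**Lemma A.1** (known inequalities).

*(a) [22] A polynomial $f$ of degree at most $n$ on the sphere satisfies $\|f\|_{L^p}\le C(p,n)\|f\|_{L^1}$, with a constant independent of $d$.*

*(b) [23] A $1$-Lipschitz function $f$ on the sphere satisfies $\mathrm P\{|f-\mathrm Ef|>u\}\le2e^{-cdu^2}$. Hence $\|f-\mathrm Ef\|_{L^p}\le C\sqrt{p/d}$.*

*(c) [24] A smooth vector field $U$ on a closed Riemannian manifold satisfies $\int(\mathrm{div}\,U)^2=\int\big(\mathrm{Tr}((\nabla U)^2)+\mathrm{Ric}(U,U)\big)$. On a product of unit spheres of $\mathbb R^d$, this gives*
$$\mathrm E(\mathrm{div}\,U)^2\le\mathrm E\|\nabla U\|_F^2+(d-2)\,\mathrm E\|U\|^2 .$$

*(d) [25] Independent positive semidefinite $n\times n$ matrices $Q_i$ satisfy, for $p\ge1$,*
$$\Big\|\,\big\|\textstyle\sum_iQ_i\big\|\,\Big\|_{L^p}\le2\big\|\textstyle\sum_i\mathrm EQ_i\big\|+C(p+\log n)\,\big\|\max_i\|Q_i\|\big\|_{L^p}.$$

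*(e) [26] Let $X$ be a bounded symmetric matrix function of independent variables, and let $X^{(j)}$ result from redrawing the $j$th variable. Put $V=\frac12\sum_j\mathrm E'(X-X^{(j)})^2$, where $\mathrm E'$ averages over the redrawn variable. For integers $p\ge1$,*
$$\mathrm E\,\mathrm{Tr}(X-\mathrm EX)^{2p}\le C_p\,\mathrm E\,\mathrm{Tr}V^p .$$

**Lemma A.2.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. with $\|\xi_i\|_{L^4}\le v$ and $\|\xi_i\|_{L^p}\le wp$ for all $p\ge1$. With probability at least $1-2e^{-u}$,*
$$\Big|\sum_i(\xi_i-\mathrm E\xi_i)\Big|\le C(v\sqrt{nu}+wu).$$

*Proof.* For integers $p\ge3$, Cauchy–Schwarz gives $\mathrm E|\xi_i|^p\le v^2(2wp)^{p-2}\le p!\,v^2(Cw)^{p-2}$. This is the moment condition of Bernstein's inequality [23]. ∎

**Lemma A.3.** *The estimates (10) hold.*

*Proof.* Since $\|P_i\|=1$ and $\mathrm ES=\alpha I$, Lemma A.1(d) bounds the $L^p$ norm of $\|S\|$ by $C_p\log d$. Thus $\|S\|\prec1$.

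By irreducibility, $\mathrm ER_g=m_gI$ for a scalar $m_g$. The difference $R_g-R$ has rank at most $|g|D$ and norm at most $1/\mu$, so $|m_g-m|\le\alpha_g/\mu$. It remains to compare $L_g^TR_gL_g$ with $m_gI$.

*Diagonal blocks:* Fix $i\in g$, condition on $a_i$, and put $X=J_i^TR_gJ_i$. Its mean is $m_gI$. For $j\notin g$, let $Q_j=(R_g^{-1}-P_j)^{-1}$ and $\Gamma_j=J_i^T(Q_j-R_g)J_i$. The Woodbury identity gives
$$Q_j-R_g=Q_jJ_j(I+J_j^TQ_jJ_j)^{-1}J_j^TQ_j=R_gJ_j(I+J_j^TQ_jJ_j)J_j^TR_g .$$
Consequently,
$$0\preceq\Gamma_j\preceq J_i^TQ_jP_jQ_jJ_i,\qquad\sum_j\Gamma_j\preceq\frac2\mu J_i^TR_g\Big(\sum_{j\notin g}P_j\Big)R_gJ_i\preceq\frac2{\mu^2}I .$$
Let $\mathrm E_j$ average over $a_j$, on which $Q_j$ does not depend. The first inequality gives $\mathrm E_j\Gamma_j\preceq(D/N)\mu^{-2}I$. By (7) and $D^2/N\le C/d$, it also gives
$$(\mathrm E_j\|\Gamma_j\|^p)^{1/p}\le C_p/(d\mu^2).$$

The matrix $V$ in Lemma A.1(e) satisfies $V\preceq\sum_j(\Gamma_j^2+\mathrm E_j\Gamma_j^2)$. The first sum has norm at most $2\mu^{-2}\max_j\|\Gamma_j\|\prec1/d$. For the second, fix $\gamma>0$, take $\omega=d^{\gamma-1}\mu^{-2}$, and use
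$$\mathrm E_j\Gamma_j^2\preceq\omega\,\mathrm E_j\Gamma_j+\mu^{-2}\,\mathrm P_j\{\|\Gamma_j\|>\omega\}\,I .$$
The probability is smaller than every power of $d$. Hence $\|V\|\prec1/d$. Since also $\|V\|\le2k/\mu^2$ always, Lemma A.1(e) and Markov's inequality with large $p$ give
$$\|X-m_gI\|\prec d^{-1/2}.$$

*Off-diagonal blocks:* We use decoupling, as in [27]. Let $O$ be $L_g^TR_gL_g$ with its diagonal blocks removed. Assign each index of $g$ independently and uniformly to one of two sets $g_1,g_2$. Then $O$ is four times the average of the zero-padded submatrix $L_{g_1}^TR_gL_{g_2}$. By Minkowski's inequality, it suffices to bound the moments of this submatrix for each fixed partition.

For $i\in g_1$, let
$$y_i\triangleq\|J_i^TR_gL_{g_2}\|^2=\Big\|\sum_{j\in g_2}J_i^TR_gP_jR_gJ_i\Big\| .$$
Given $a_i$ and $R_g$, the summands are independent. Lemma A.1(d) and (7) yield
$$\|y_i\|_{L^p}\le2\alpha_g\mu^{-2}+C_pk^{1/p}(\log d)/(d\mu^2).$$

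Next condition on $V_0=R_gL_{g_2}$. We have $\|L_{g_1}^TV_0\|^2=\|\sum_{i\in g_1}V_0^TP_iV_0\|$. The summands are independent with norms $y_i$. The mean of their sum has norm at most $\alpha_g\|V_0\|^2\le\alpha_g\mu^{-2}\|S\|$. A second application of Lemma A.1(d) gives
$$\big\|\,\|L_{g_1}^TR_gL_{g_2}\|^2\,\big\|_{L^p}\le\frac{C_pk^{2/p}(\log d)^2}{G\mu^2}.$$
Taking $p$ large shows that $\|O\|\prec G^{-1/2}\le d^{-1/40}$. A union bound over the diagonal blocks and the groups completes the proof. ∎
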